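\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\var}{\mathsf{d}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Identification of regularly varying request probabilities from stationary move-to-front search costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinitely many objects are stacked in a heap. Object $i$ is requested with probability $p_i$ and is then put back on top. The stationary search cost $S$ is the number of objects lying above the requested one in equilibrium. We study the inverse problem of recovering the $p_i$'s from the search costs, which carry no labels. Assume that the ranked $p_i$'s are regularly varying with index $-1/\gamma$, where $0<\gamma<1$. We prove that the probabilities $\P(S=k)$, for $k$ beyond an arbitrary depth, determine every $p_i$ once a single further real number, an asymptotic time shift, is given. That number is not needed if one also knows, beyond an arbitrary depth, the probability that a cost $k$ is followed by a cost $0$. In particular, the law of two successive search costs identifies such a vector, up to relabelling, among all probability vectors. For $0<\gamma<1$, the results apply to almost every realization of the normalized generalized gamma process and of the two-parameter Poisson--Dirichlet process.
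\end{abstract}

\section{Introduction}

Under the Move-to-Front (MtF) rule, a list is rearranged after each request by bringing the requested item to the top. The depth at which the item is found is the search cost. Its stationary tail at $k$ is also the miss probability of a least-recently-used cache of size $k$, and much work has gone into computing it from the request probabilities. Exact formulas are given in \citet{FGT} and \citet{FH}. An approximation for large depths goes back to \citet{Fagin}; see also \citet{FRR}. \citet{Jel} found the asymptotics of the tail for Zipf-like probabilities, and \citet{Long} recently proved that the cost decreases stochastically along rays leaving the uniform distribution. Random request probabilities were introduced in this problem by \citet{Kingman}, and were studied further by \citet{BHP} and \citet{LLP}. \citet{KLL} obtained the Laplace transform and the moments of the cost for an infinite list driven by a subordinator, with explicit formulas for the generalized gamma and the two-parameter Poisson--Dirichlet processes.

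This paper goes in the opposite direction. A long run of the heap reveals the distribution of the search cost for the actual request probabilities, and we ask how much of these probabilities it retains. The known asymptotics recover the exponent and the constant of a power law. They say nothing about any individual probability, and we are not aware of an exact uniqueness result for an infinite list.

We will assume that the ranked probabilities are regularly varying with index $-1/\gamma$, $0<\gamma<1$, and make no assumption on the competing probability vector. We will show that the search cost distribution leaves at most one real parameter undetermined, and that the distribution of two successive costs leaves none. In both statements, the data below any fixed depth may be discarded. Thus the deep part of the heap determines even the probability of the most popular item. We do not decide whether the one-parameter ambiguity in the first statement can actually occur, but we exclude it within two natural classes of vectors. The results apply almost surely to the generalized gamma and Poisson--Dirichlet weights of \citet{KLL}.

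The proof compares the mean numbers of distinct items requested under two vectors with the same data. A second-order refinement of Fagin's approximation, in the spirit of analytic depoissonization \citep{JS}, shows that the two functions either differ asymptotically by a time shift or agree to every polynomial order. The main work is to show that, in the latter case, they coincide. For this we adapt the choice of a point of maximum modulus from Wiman--Valiron theory \citep{Hayman}, and the interpolation argument used for power sums by \citet{Turan}.

\subsubsection*{Outline of the paper}

Section 2 sets up the notation and gives a generating function for the search costs. Section 3 states and proves the identification theorem. Section 4 applies it to Zipf-like laws, to the generalized gamma process and to the two-parameter Poisson--Dirichlet process.

\section{The stationary search costs}

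Let $p=(p_1,p_2,\dots)$ be a probability vector, always ranked so that $p_1\ge p_2\ge\cdots$. Items of probability zero are ignored. As in \citet{FH}, let the requests occur at the points of a unit-rate Poisson process. In equilibrium, the times $T_i$ elapsed since the last request for item $i$ are independent and exponential with rates $p_i$, and the heap lists the items by increasing $T_i$. The request probabilities $P_1,P_2,\dots$, read from the top, are a size-biased permutation of $p$; see \citet{Donnelly}.

Let $S$ be the number of items above the requested one, and let $S'$ be the same quantity for the following request. Since $S'=0$ means that the same item is requested again,
\[
\P_p(S=k)=\E[P_{k+1}],\qquad \P_p(S=k,\,S'=0)=\E[P_{k+1}^2].
\]
Put
\[
K(t)=\#\{i:T_i\le t\},\qquad \Phi(t)=\E[K(t)]=\sum_i(1-e^{-p_it}).
\]
The function $\Phi$ determines $p$, by uniqueness for Laplace transforms. For $0<\gamma<1$, we call $p$ \emph{$\gamma$-regular} if $\Phi$ is regularly varying at infinity with index $\gamma$. Equivalently, $\#\{i:p_i\ge1/t\}$ is regularly varying with index $\gamma$, or $(p_i)$ is regularly varying with index $-1/\gamma$. See \citet{GHP}, and \citet{BGT} for the standard facts on regular variation used below. For comparison with our result, we recall the following.

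\begin{thm}[\citealp{Jel}]
If $p_i\sim c\,i^{-1/\gamma}$ with $c>0$ and $0<\gamma<1$, then
\[
\P_p(S\ge k)\sim(1-\gamma)\,\Gamma(1-\gamma)^{1/\gamma}\sum_{i>k}p_i\qquad(k\to\infty).
\]
\end{thm}

We need an exact formula instead. For $\re\zeta>1/2$ put $w=1-1/\zeta$, so that $|w|<1$. For $\alpha\in\{1,2\}$ define
\begin{gather*}
\Theta(w,t)=\sum_{j\ge1}\frac{w^{j-1}}{j}\,\Phi(jt),\qquad
V_\alpha(w,t)=\sum_{j\ge2}(j-1)w^{j-2}\,\Phi^{(\alpha+1)}(jt),\\
Q_\alpha(w,t)=\Theta_t(w,t)\sum_{j\ge1}w^{j-1}\Phi^{(\alpha)}(jt)+V_\alpha(w,t).
\end{gather*}
Here and below, a variable used as a subscript denotes a partial derivative. Let
\[
m_k^{(1)}=\P_p(S>k),\qquad m_k^{(2)}=\P_p(S>k,\,S'=0).
\]
The next lemma is a variant of the integral formulas of \citet{FGT} and \citet{FH}.

\begin{lem}\label{lem:gf}
For $\re\zeta>1/2$ and $t\ge0$ one has $\E[\zeta^{K(t)}]=e^{w\Theta(w,t)}$. If also $|\zeta|<1$, then
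\[
\zeta^2\sum_{k\ge0}m_k^{(\alpha)}\zeta^k=(-1)^{\alpha-1}\int_0^\infty e^{w\Theta}Q_\alpha\dd t,\qquad \alpha=1,2.
\]
\end{lem}

\begin{proof}
Put $x_i=e^{-p_it}$. Item $i$ contributes to $\E[\zeta^{K(t)}]$ the factor
\[
x_i+\zeta(1-x_i)=\zeta(1-wx_i)=\exp\Big\{\sum_{j\ge1}\frac{w^j}{j}(1-x_i^j)\Big\},
\]
which proves the first claim. Next, $m_k^{(\alpha)}=\E\sum_{j>k+1}P_j^\alpha$. We decompose according to the item $l$ in position $k+1$, the value $t$ of $T_l$, and an item $i$ below it. This gives
\[
\zeta^2\sum_k m_k^{(\alpha)}\zeta^k=\int_0^\infty e^{w\Theta}\sum_{i\ne l}\frac{p_i^\alpha x_i}{1-wx_i}\,\frac{p_lx_l}{1-wx_l}\dd t .
\]
Expand in powers of $w$ and use $\sum_ip_i^rx_i^j=(-1)^{r-1}\Phi^{(r)}(jt)$.
\end{proof}

We close the section with some analytic facts. The function $\Phi$ is holomorphic for $\re t>0$, where $|\Phi(t)|\le3\Phi(|t|)$ and $|\Phi^{(r)}(t)|\le1$ for $r\ge1$. If $p$ is $\gamma$-regular, Vitali's theorem shows that $\Phi(ts)/\Phi(t)\to s^\gamma$ as $t\to+\infty$, locally uniformly for $\re s>0$. Hence
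\begin{equation}\label{eq:rv}
\Phi^{(r)}(t)\sim\gamma(\gamma-1)\cdots(\gamma-r+1)\,t^{-r}\Phi(t)\qquad(|t|\to\infty,\ |\arg t|\le1).
\end{equation}

Let $\mathcal H$ be the class of functions that are holomorphic and polynomially bounded on some sector $\{|t|\ge T,\ |\arg t|\le\phi\}$. For $g\in\mathcal H$ put
\[
\ord g=\limsup_{t\to+\infty}\frac{\log|g(t)|}{\log t}.
\]
If $g=O(t^\beta)$ on the real axis and $g=O(|t|^{\beta'})$ on the sector, with $\beta<\beta'$, then
\begin{equation}\label{eq:pl}
g(t)=O\big(|t|^{\beta+(\beta'-\beta)|\arg t|/\phi}\big).
\end{equation}
This is the Phragm\'en--Lindel\"of principle, applied on two half-strips to $g(e^z)e^{-\beta z\pm iAz^2}$ with $2A\phi=\beta'-\beta$. Together with Cauchy's estimate, it gives $\ord g'\le\ord g-1$.

\section{Identification of the request probabilities}

Let $\tilde p$ be a second probability vector. A tilde marks the quantities associated with it.

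\begin{thm}\label{thm:main}
Let $p$ be $\gamma$-regular, $0<\gamma<1$, and let $\tilde p$ be any probability vector such that
\begin{equation}\label{eq:one}
\P_{\tilde p}(S=k)=\P_p(S=k)\quad\text{for all large }k.
\end{equation}
\begin{itemize}
\item[(i)] The limit
\[
\tau=\lim_{t\to\infty}\frac{\tilde\Phi(t)-\Phi(t)}{\Phi'(t)}
\]
exists and is finite.
\item[(ii)] For each real number $\tau$, at most one vector $\tilde p$ satisfies \eqref{eq:one} and has this limit. In particular, $\tau=0$ implies $\tilde p=p$.
\item[(iii)] If, in addition,
\begin{equation}\label{eq:two}
\P_{\tilde p}(S=k,\,S'=0)=\P_p(S=k,\,S'=0)\quad\text{for all large }k,
\end{equation}
then $\tilde p=p$.
\end{itemize}
\end{thm}

Part (i) says that $\tilde\Phi(t)=\Phi(t+\tau+o(1))$, so we call $\tau$ the \emph{time shift}.

Throughout this section, $p$ is $\gamma$-regular and \eqref{eq:one} holds. In particular, $\tilde p$ has infinite support. Put
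\[
f=\tilde\Phi-\Phi,\qquad D_\alpha(\zeta)=\int_0^\infty\big(e^{w\tilde\Theta}\tilde Q_\alpha-e^{w\Theta}Q_\alpha\big)\dd t .
\]
By Lemma \ref{lem:gf}, $D_1$ is a polynomial in $\zeta$. Under \eqref{eq:two}, so is $D_2$. If $X$ is an expression built from $\Phi$ and its derivatives, $X^s$ denotes the same expression built from $\Phi+sf$, and $\dot X$ denotes the derivative of $X^s$ at $s=0$.

\subsection{The time shift}

\begin{lem}\label{lem:first}
$f(t)=O(\Phi(t)^{2/3})$ as $t\to+\infty$. In particular, $\tilde p$ is $\gamma$-regular.
\end{lem}

\begin{proof}
Let $R_k=\sum_{j>k}P_j$, and put $r(x)=\E[R_{\lfloor x\rfloor}]=\P_p(S\ge\lfloor x\rfloor)$ and $\mu=\Phi'\circ\Phi^{-1}$. We have $\Phi'(t)=\E[R_{K(t)}]$, and $R_k\in[0,1]$ decreases in $k$. Chernoff's bound for $K(t)$ therefore gives, for large $\kappa$,
\[
r(\kappa+\kappa^{2/3})-e^{-\kappa^{1/3}/3}\le\mu(\kappa)\le r(\kappa-\kappa^{2/3})+e^{-\kappa^{1/3}/3}.
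\]
The same bounds hold for $\tilde\mu$, with the same $r$. So, up to an error smaller than every power of $\kappa$, the value $\tilde\mu(\kappa)$ lies between $\mu(\kappa+3\kappa^{2/3})$ and $\mu(\kappa-3\kappa^{2/3})$. By \eqref{eq:rv}, $\kappa\mu'(\kappa)/\mu(\kappa)\to1-1/\gamma$. Hence $\tilde\mu(\kappa)=\mu(\kappa)(1+O(\kappa^{-1/3}))$.

Since $(\Phi^{-1})'=1/\mu$, integration gives $\tilde\Phi^{-1}(\kappa)=\Phi^{-1}(\kappa)(1+O(\kappa^{-1/3}))$. Applying the concave function $\Phi$ proves the claim.
\end{proof}

Let $\partial=\Phi'(t)^{-1}\,\mathrm d/\mathrm dt$ be the derivative with respect to $\kappa=\Phi(t)$. The operator $\var X=\dot X-f\,\partial X$ is the derivative in $s$ at fixed $\kappa$, so it is a derivation that commutes with $\partial$. For instance,
\begin{equation}\label{eq:d2t}
\var\big[\Phi^{(r)}(2t)\big]=f^{(r)}(2t)-2f(t)\,\Phi^{(r+1)}(2t)/\Phi'(t).
\end{equation}
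An omitted argument is always $t$. Define
\begin{align*}
L_\alpha f&=\var\,\Phi^{(\alpha)}=f^{(\alpha)}-f\,\Phi^{(\alpha+1)}/\Phi',\\
L_\alpha^*f&=\tfrac12\,\partial\,\var\big[\Phi(2t)\,\partial\Phi^{(\alpha)}-\Phi^{(\alpha)}(2t)\big].
\end{align*}
These formulas define linear operators on $\mathcal H$. By \eqref{eq:rv},
\begin{equation}\label{eq:ordstar}
\ord(L^*_\alpha g)\le\ord g-\alpha-\gamma\qquad(g\in\mathcal H).
\end{equation}

\begin{lem}\label{lem:low}
Suppose that $\beta=\ord f>-\infty$ and that $D_\alpha$ is a polynomial. Then
\[
\ord(L_\alpha f+L_\alpha^*f)\le\beta-\alpha-\min(2\gamma,\gamma-\beta).
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:first}, $\beta\le2\gamma/3$. Fix a small $\delta>0$ and a function $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$. For large $t_0$, put $k=\Phi(t_0)$, $W=k^{1-\delta}$ and
\[
\mathcal I[X]=\frac1{2\pi}\int_\R\chi(W\eta)\,e^{-kw}X(w)\dd\eta,\qquad w=-\frac1k+i\eta .
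\]
Call a quantity negligible if it is $O(k^{-j})$ for every $j$. If $X$ is holomorphic and $O(1)$ for $|w|\le3/W$, then each integration by parts in $\eta$ gains a factor $W/k$, so $\mathcal I[X]$ is negligible. This applies to $D_\alpha$. It also applies to the integrand defining $D_\alpha$, uniformly on the range $\Phi(t)\le W$, whose length is polynomial in $k$. The range $\Phi(t)\ge k^{1+\delta}$ is negligible too, since for either vector
\[
|e^{w\Theta}|\le e^{(|\zeta|-1)\Phi(t)}\le e^{-\Phi(t)/(2k)}.
\]

Consider the remaining range $k^{1-\delta}\le\Phi(t)\le k^{1+\delta}$. Write $X\preceq Y$ if $|X|\le k^{C\delta}Y$ for large $k$, with $C$ independent of $\delta$. Put $\varepsilon=t_0^\beta/k$. For $j\ge1$ and $r\le3$ we have
\[
w\preceq1/k,\qquad\Phi^{(r)}(jt)\preceq jk\,t_0^{-r},\qquad f^{(r)}(jt)\preceq j\varepsilon k\,t_0^{-r}.
\]
Expanding the series for $\Theta$ and $Q_\alpha$ gives
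\begin{equation}\label{eq:exp}
e^{w\Theta}Q_\alpha=e^{w\Phi}(a_0+wa_1+w^2a_2)+Z,
\end{equation}
where
\begin{gather*}
a_0=\Phi'\Phi^{(\alpha)}+\Phi^{(\alpha+1)}(2t),\qquad
a_1=\Phi'(2t)\Phi^{(\alpha)}+\Phi'\Phi^{(\alpha)}(2t),\\
a_2=\tfrac12\Phi(2t)\Phi'\Phi^{(\alpha)}.
\end{gather*}
The first term in \eqref{eq:exp} is $\preceq k^2t_0^{-1-\alpha}$, and $Z\preceq t_0^{-1-\alpha}$. Both bounds remain true for $\Phi+sf$, with $s$ complex and $|s|\le k^{-C\delta}/\varepsilon$, if $C$ is large enough. Cauchy's estimates in $s$ now show that the integrand of $D_\alpha$ equals
\begin{equation}\label{eq:lin}
e^{w\Phi}\sum_{j=0}^2w^j(\dot a_j+wfa_j)
\end{equation}
up to an error $\preceq t_0^{-1-\alpha}(\varepsilon+k^2\varepsilon^2)$. After we apply $\mathcal I$ and integrate in $t$, this error is
\begin{equation}\label{eq:err}
\preceq t_0^{\beta-\alpha}(k^{-2}+\varepsilon).
\end{equation}

To evaluate the contribution of \eqref{eq:lin}, note that $\mathcal I[w^je^{w\kappa}]$ is the $j$th derivative in $\kappa$ of
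\[
e^{-(\kappa-k)/k}\,W^{-1}\check\chi\big((\kappa-k)/W\big).
\]
Here $\check\chi$ is a Schwartz function with integral one, all of whose higher moments vanish. Change variables to $\kappa=\Phi(t)$ and discard the negligible range $|\kappa-k|>k/2$. Integration by parts and Taylor's formula then show that a term $e^{w\Phi}w^jg$, with $g\in\mathcal H$, contributes $(-\partial)^j(g/\Phi')(t_0)$. The error is negligible because each further order in Taylor's formula gains a factor $W/k$. Thus \eqref{eq:lin} contributes the value at $t_0$ of
\[
\sum_{j=0}^2(-\partial)^j\Big[\frac{\dot a_j}{\Phi'}-\partial\Big(\frac{fa_j}{\Phi'}\Big)\Big]
=\var\sum_{j=0}^2(-\partial)^j\frac{a_j}{\Phi'} .
\]
Since $\partial[\Phi^{(r)}(2t)]=2\Phi^{(r+1)}(2t)/\Phi'$, the last sum simplifies to
\[
\Phi^{(\alpha)}+\tfrac12\,\partial\big[\Phi(2t)\,\partial\Phi^{(\alpha)}-\Phi^{(\alpha)}(2t)\big].
\]
Hence $(L_\alpha f+L^*_\alpha f)(t_0)$ obeys the bound \eqref{eq:err}. As $\delta$ is arbitrary, the lemma follows.
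\end{proof}

\begin{lem}\label{lem:shift}
Either $\ord f=-\infty$, or $f=\tau\Phi'+f_1$ with $\tau\ne0$ and $\ord f_1<\gamma-1$. Under \eqref{eq:two}, the first alternative holds.
\end{lem}

\begin{proof}
Suppose that $\ord f>-\infty$, and put $g=f/\Phi'$. Then $L_1f=\Phi'g'$, so Lemma \ref{lem:low} and \eqref{eq:ordstar} give $\ord g'<\ord g-1$. By integration, this is impossible if $\ord g>0$. Hence $g'$ is integrable at infinity, and $g$ has a limit $\tau$ with $\ord(g-\tau)<\ord g$. It follows that $\tau\ne0$ and $\ord g=0$, which is the second alternative.

Suppose now that \eqref{eq:two} holds as well. We have $L_\alpha\Phi'=0$. By \eqref{eq:d2t} and \eqref{eq:rv}, uniformly in a sector,
\begin{align*}
\Phi'\cdot L_\alpha^*\Phi'&=-\frac12\frac{\mathrm d}{\mathrm dt}\Big[\frac{\Phi'(2t)}{\Phi'}\,\Phi^{(\alpha+1)}-\Phi^{(\alpha+1)}(2t)\Big]\\
&\sim-2^{\gamma-2}(1-2^{-\alpha})\,\Phi^{(\alpha+2)}.
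\end{align*}
Apply Lemma \ref{lem:low} with $\beta=\gamma-1$, and apply \eqref{eq:ordstar} to $f_1$. Since $\min(2\gamma,1)>\gamma$, the function $L_\alpha f+\tau L_\alpha^*\Phi'$ has order less than $-1-\alpha$. By \eqref{eq:pl}, uniformly in a thin sector,
\[
\Phi'f^{(\alpha)}-\Phi^{(\alpha+1)}f\sim\tau\,2^{\gamma-2}(1-2^{-\alpha})\,\Phi^{(\alpha+2)},\qquad\alpha=1,2.
\]
The left side for $\alpha=2$ is the derivative of the left side for $\alpha=1$. Asymptotic relations in a sector may be differentiated, so $\tau/2=3\tau/4$. This contradicts $\tau\ne0$.
\end{proof}

\subsection{Rapidly decreasing differences}

In this subsection we assume that $\ord f=-\infty$, and we prove that $f\equiv0$. By \eqref{eq:pl}, $f$ and its derivatives decay faster than every power in the sector $|\arg t|\le1$.

The search costs see $f$ only after a strong smoothing, which could hide it if it oscillated fast enough. The first lemma excludes such oscillations. It uses the fact that $f$ is a sum of comparatively few exponentials.

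\begin{lem}\label{lem:sparse}
For all $L,\varepsilon>0$ there is $T$ such that, for real $t\ge T$, $k\ge\Phi(t)$ and $|y|\le1$,
\[
|f(t+ity)|\le e^{\varepsilon k}\Big(\max_{[t,2t]}|f|+e^{-Lk}\Big).
\]
\end{lem}

\begin{proof}
All estimates are for $t\to\infty$, uniformly in $k\ge\Phi(t)$. Consider $f(ts)$ on the rectangle $1\le\re s\le2$, $|\im s|\le1$. It is a sum of terms $\pm(e^{-\mu s}-1)$, where $\mu$ runs over the numbers $p_it$ and $\tilde p_it$.

If $\mu\le\sqrt k$, replace the term by its Taylor polynomial of degree less than $d_0=\lceil k/\sqrt{\log k}\,\rceil$. The total error is at most $6t(3\sqrt k)^{d_0-1}/d_0!\le e^{-Lk}$. The number of other terms is $O(1+\Phi(t/\sqrt k))$, and this is $o(k)$ because $\gamma>0$. If $\mu>Lk$, delete the exponential. We obtain
\[
f(ts)=F(s)+O(ke^{-Lk}),
\]
where $F$ is a polynomial of degree less than $d_0$ plus a combination of $o(k)$ exponentials $e^{-\mu s}$ with $0<\mu\le Lk$.

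Take as nodes the corresponding numbers $e^{-\mu/k}$, together with the node $1$ repeated $d_0$ times. There are $d=o(k)$ nodes, all in $[e^{-L},1]$. Let $\sum_{m<d}u_m\xi^m$ be the Hermite interpolant of $\xi^{iky}$ at these nodes. Then
\[
F(1+iy)=\sum_{m<d}u_m\,F(1+m/k).
\]
For an exponential this is the interpolation condition, and for a monomial it follows by differentiating in $\mu$ at $0$.

A divided difference of $\xi^{iky}$ of order $l<d$ on $[e^{-L},1]$ has modulus at most $e^{Ll}(k+d)^l/l!$. Newton's formula therefore gives
\[
\sum_{m<d}|u_m|\le\sum_{l<d}\frac{\big(2e^L(k+d)\big)^l}{l!}\le d\,(Ck/d)^d=e^{o(k)},
\]
where $C$ depends only on $L$. The lemma follows.
\end{proof}

We now use logarithmic coordinates $\zeta=e^\lambda$ and $t=e^z$, with $z=x+iy$, and put
\[
\Psi(\lambda,z)=w\,\Theta(w,e^z),\qquad h(z)=f(e^z).
\]
Given real sequences $0\le\lambda_n\to\lambda_\infty\in[0,\infty]$ and $x_n\to\infty$, write
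\[
k_n=\Phi(e^{\lambda_n+x_n}),\qquad\rho_n(x)=\Phi(e^{\lambda_n+x})/k_n .
\]
Note that $\lambda_n+x_n=O(\log k_n)$. We will take $\lambda=\lambda_n+\nu$ with $\nu$ complex and $|\nu|\le1/3$. Then $|w|\le1-e^{-\lambda_n}/8$. Define
\[
\vartheta(\nu)=\begin{cases}
e^{-\gamma\lambda_\infty}\sum_{j\ge1}j^{\gamma-1}(1-e^{-\lambda_\infty-\nu})^{j-1},&\lambda_\infty<\infty,\\[2pt]
\Gamma(\gamma)\,e^{\gamma\nu},&\lambda_\infty=\infty,
\end{cases}
\]
and $\varphi(\nu)=(1-e^{-\lambda_\infty-\nu})\vartheta(\nu)$. One has $\vartheta(0)>0$ and $\varphi'(0)>0$. Moreover, $\varphi(0)>0$ if $\lambda_\infty>0$, and $\varphi(0)=0$ otherwise.

\begin{lem}\label{lem:scale}
Uniformly for $|\nu|\le1/3$ and for bounded $v$ with $|\im v|\le1$,
\begin{equation}\label{eq:scale}
\frac{\Theta(w,e^{x_n+v})}{k_n}\to\vartheta(\nu)e^{\gamma v},\qquad
\sum_{j\ge1}\frac{|w|^{j-1}}{j}\,\Phi(je^{x_n})=O(k_n).
\end{equation}
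Uniformly for $|\nu|\le1/3$, $x\in\R$ and $|y|\le1$,
\begin{equation}\label{eq:global}
\Psi(\lambda_n+\nu,z)=k_n\big\{\varphi(\nu)e^{i\gamma y}\rho_n(x)+o(1+\rho_n(x))\big\}.
\end{equation}
Finally, $\re\varphi(\nu)\le\varphi(\re\nu)$ and $\varphi''(0)\ge0$.
\end{lem}

\begin{proof}
For $\lambda_\infty<\infty$, \eqref{eq:scale} follows term by term, using $\Phi(jt)\le j\Phi(t)$ for real $t$. For $\lambda_\infty=\infty$, put $j=ue^{\lambda_n}$. The series for $\Theta/k_n$ becomes a Riemann sum converging to
\[
e^{\gamma v}\int_0^\infty u^{\gamma-1}\exp(-ue^{-\nu})\dd u=\Gamma(\gamma)e^{\gamma(\nu+v)}.
\]
Potter's bounds supply the majorant $Cu^{-1}e^{-u/8}\max(u^{\gamma/2},u)$, which also gives the second estimate.

Since \eqref{eq:scale} holds for every sequence $x_n\to\infty$, it gives \eqref{eq:global} on $x\ge x_n-L$ for each fixed $L$. On $x\le x_n-L$, the second estimate and the monotonicity of $\Phi$ show that $|\Psi|/k_n$ and $\rho_n(x)$ are eventually at most $Ce^{-\gamma L}$, with $C$ independent of $L$. This proves \eqref{eq:global}. The inequality for $\re\varphi$ follows from $|\E[\zeta^{K(t)}]|\le\E[|\zeta|^{K(t)}]$, and it implies $\varphi''(0)\ge0$.
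\end{proof}

The next lemma selects points near which $h'$, suitably weighted, is as large as possible. Suppose that $f\not\equiv0$, and let
\[
c_*=\liminf_{t\to+\infty}\frac{-\log|f(t)|}{\Phi(t)}\in[0,\infty].
\]
Define $\lambda_\infty\in[0,\infty]$ by
\begin{equation}\label{eq:linf}
\sum_{j\ge1}j^{\gamma-1}(1-e^{-\lambda_\infty})^j=c_* .
\end{equation}

\begin{lem}\label{lem:select}
Suppose that $f\not\equiv0$. There are real sequences $0\le\lambda_n\to\lambda_\infty$, $x_n\to\infty$, $M_n\ge0$, $\sigma_n\to\infty$ and $0<\varepsilon_n\to0$, complex sequences $z_n=x_n+o(1)$ and $a_n=o(k_n)$, and a constant $A$, with the following properties. Put
\[
H_n(z)=h'(z)e^{\Psi(\lambda_n,z)},\qquad N_n(z)=\max\{|h'(z)|,\sigma_n|h(z)|\}.
\]
\begin{itemize}
\item[(a)] Uniformly for $|\arg t|\le1/2$,
\[
\log(|f|+|f'|+|f''|)(t)\le M_n+o(k_n)-(1-o(1))\,\varphi(0)\,\Phi(e^{\lambda_n}\re t).
\]
\item[(b)] $\log|H_n(z_n)|\ge M_n-o(k_n)$.
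\item[(c)] For $|v|\le1/8$, one has $N_n(z_n+v)\,|e^{\Psi(\lambda_n,z_n+v)}|\le E_n(v)$, where
\[
E_n(v)=|H_n(z_n)e^{a_nv}|\exp\big\{\varepsilon_nk_n(\re v)^2+Ak_n(\im v)^2\big\}.
\]
\item[(d)] If $\lambda_\infty=0$, then $\lambda_n=0$, and $N_n(z_n+v+\log j)\le E_n(v)$ for all $j\ge1$ and $|v|\le1/8$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{The case $c_*=0$.} Take $\lambda_n=M_n=0$, so that $\Psi(\lambda_n,\cdot)=0$. Property (a) holds because $f$, $f'$ and $f''$ are bounded. Choose $\xi_n\to\infty$ such that $\log|h(\xi_n)|\ge-o(k'_n)$, where $k_n'=\Phi(e^{\xi_n})$.

On the half-strip $x\ge0$, $|y|\le1/2$, the functions $h$ and $h'$ decay faster than every exponential. We can therefore let $\sigma_n\le\xi_n$ tend to infinity so slowly that $\log N_n(z)+\sigma_nx\le o(k_n')$ uniformly there. Let $z_n$ maximize $\log N_n-\omega_n$ on the half-strip, where
\[
\omega_n(z)=-\sigma_nx+\tfrac12\varepsilon_nk_n'\big\{(\xi_n-x)_+^2+y^2\big\}.
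\]
If $\varepsilon_n\to0$ slowly enough, comparison with the point $\xi_n$ gives $\im z_n\to0$ and $\re z_n\ge\xi_n-o(1)$. Put $x_n=\re z_n$. Then $k_n\ge(1-o(1))k_n'$ and
\[
\log N_n(z_n)\ge-o(k'_n)-\sigma_nx_n=-o(k_n).
\]

Let $a_n$ be the value of $(\omega_n)_x-i(\omega_n)_y$ at $z_n$. Then $\sigma_n\le|a_n|=o(k_n)$. If we had $\sigma_n|h(z_n)|>|h'(z_n)|$, then $z_n$ would maximize $\log|h|-\omega_n$. This would give $h'(z_n)=a_nh(z_n)$, a contradiction. Hence $N_n(z_n)=|h'(z_n)|$, and (b) holds. Finally, for large $n$,
\[
\omega_n(z_n+v+\log j)\le\omega_n(z_n+v)\le\omega_n(z_n)+\re(a_nv)+\varepsilon_nk_n|v|^2 ,
\]
which gives (c) and (d).

\smallskip
\emph{The case $c_*>0$.} We first choose $\lambda_n$, $x_n$ and $M_n\ge0$ so that, uniformly for real $x$,
\begin{equation}\label{eq:real}
\begin{aligned}
\log|h(x)|+\Psi(\lambda_n,x)&\le M_n+o\big(k_n(1+\rho_n(x))\big),\\
\log|h(x_n)|+\Psi(\lambda_n,x_n)&\ge M_n-o(k_n).
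\end{aligned}
\end{equation}
If $c_*<\infty$, take $\lambda_n=\lambda_\infty$ and $M_n=0$, and let $e^{x_n}$ realize the lower limit defining $c_*$. Then \eqref{eq:real} holds because $\Psi(\lambda_\infty,x)\sim c_*\Phi(e^x)$.

If $c_*=\infty$, take $\lambda_n=n$. The function $\log|h(x)|+\Psi(n,x)$ tends to $-\infty$ as $x\to\pm\infty$. Let $M_n$ be its maximum, attained at $x_n$. Now $h$ is bounded and has isolated zeros, $\Psi(n,x)$ is positive and increases in $x$, and $\Psi(n,x'')-\Psi(n,x')\to\infty$ whenever $x'<x''$. It follows that $x_n\to\infty$ and $M_n\to\infty$.

Next apply Lemma \ref{lem:sparse} at the point $\re t$, with $k=\Phi(e^{\lambda_n}\re t)$ and $L=\varphi(0)$. By \eqref{eq:real} and \eqref{eq:global}, this gives the bound in (a) for $f$, on the part of the sector $|\arg t|\le\pi/4$ where $\re t$ is large. Cauchy's estimate on discs of radius one gives it for $f'$ and $f''$. On bounded sets the bound is trivial, since $M_n\ge0$ and $\Phi(e^{\lambda_n}\re t)=o(k_n)$ there. This proves (a).

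Take $\sigma_n=\sqrt{k_n}$. On the disc $|z-x_n|\le1/4$, property (a) and \eqref{eq:global} give
\begin{align*}
\log N_n(z)+\re\Psi(\lambda_n,z)&\le M_n+k_n\varphi(0)e^{\gamma(x-x_n)}\big(\cos(\gamma y)-(\cos y)^\gamma\big)+o(k_n)\\
&\le M_n+k_n\varphi(0)y^2+o(k_n).
\end{align*}
Let $z_n$ maximize $\log N_n+\re\Psi(\lambda_n,\cdot)-\omega_n$ on this disc, where now
\[
\omega_n(z)=\varepsilon_nk_n(x-x_n)^2+Ak_ny^2,\qquad A=\varphi(0)+1 .
\]
If $\varepsilon_n\to0$ slowly enough, comparison with the point $x_n$ gives $z_n=x_n+o(1)$. Define $a_n$ from $\omega_n$ as before, so that $a_n=o(k_n)$. If we had $\sigma_n|h(z_n)|>|h'(z_n)|$, then maximality would give
\[
h'(z_n)/h(z_n)=a_n-\Psi_z(\lambda_n,z_n)\sim-\gamma\varphi(0)k_n ,
\]
a contradiction. Hence $N_n(z_n)=|h'(z_n)|$, and (b) and (c) follow from the maximality of $z_n$.
\end{proof}

\begin{lem}\label{lem:zero}
If $\ord f=-\infty$, then $f\equiv0$.
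\end{lem}

\begin{proof}
Suppose not, and take the sequences of Lemma \ref{lem:select}. We will test $D_1$ against a Gaussian in $\lambda$, chosen to isolate a neighbourhood of $z_n$ of size $k_n^{-1/2}$.

\smallskip
\emph{Step 1: an exact identity.} We have $Q_1=\Theta_t^2+V_1$. Differentiate $e^{w\Theta^s}Q_1^s$ in $s$, and subtract the $t$-derivative of $e^{w\Theta^s}\Theta^s_t\dot\Theta$. For $|\zeta|<1$, the latter function vanishes at $t=0$ and at infinity. Integration in $s$ and $t$ gives
\begin{equation}\label{eq:id}
D_1(\zeta)=\int_0^\infty e^{w\Theta}J\dd t,
\end{equation}
where
\[
J=\int_0^1e^{sw\dot\Theta}\Big\{\Theta^s_t\,\dot\Theta_t+(wV_1^s-\Theta^s_{tt})\,\dot\Theta+\dot V_1\Big\}\dd s .
\]
For $|\arg t|\le1/2$ we have $|f(t)|\le C\min(|t|,1/|t|)$. So $\dot\Theta$ is bounded there, and tends to $0$ as $|t|\to\infty$, uniformly for $|w|<1$. Since the derivatives of $\Phi$ and $\tilde\Phi$ are bounded,
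\begin{equation}\label{eq:J}
|J|\le C(1-|w|)^{-3}\sup_{j\ge1}\,(|f|+|f'|+|f''|)(jt).
\end{equation}
By Lemma \ref{lem:sparse} and Cauchy's estimate, $f$, $f'$ and $f''$ are $O(e^{-c\Phi(t)})$ on the real axis for every $c<c_*$. In view of \eqref{eq:linf}, the integral in \eqref{eq:id} converges locally uniformly on $\{\re\zeta>1/2,\ |\zeta|<e^{\lambda_\infty}\}$. By analytic continuation, it equals the polynomial $D_1$ on this whole domain.

\smallskip
\emph{Step 2: the test function.} By Lemma \ref{lem:scale} and Hurwitz's theorem, there are complex numbers $\lambda_n^*=\lambda_n+o(1)$ with
\[
\Psi_z(\lambda_n^*,z_n)-\Psi_z(\lambda_n,z_n)+a_n=0 .
\]
From now on, $\lambda=\lambda_n^*+\nu$ and $t=e^{z_n+v}$. Put
\begin{align*}
\ell_n&=\Psi(\lambda_n^*,z_n)-\Psi(\lambda_n,z_n)=o(k_n),\\
\kappa_n&=\Psi_\lambda(\lambda_n^*,z_n)\sim\varphi'(0)k_n,\\
\Omega_n(\nu,v)&=\Psi(\lambda,z_n+v)-\Psi(\lambda_n,z_n+v)+a_nv-\ell_n-\kappa_n\nu+k_n\nu^2 .
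\end{align*}
The function $\Omega_n$ and its gradient vanish at $(0,0)$. Near that point, $\Omega_n/k_n$ converges uniformly to
\begin{equation}\label{eq:phase}
(\varphi(\nu)-\varphi(0))e^{\gamma v}-\varphi'(0)\nu+\nu^2=b\nu v+B\nu^2+O(|\nu|^3+|v|^3),
\end{equation}
where $b=\gamma\varphi'(0)>0$ and $B=1+\varphi''(0)/2\ge1$. Fix $\xi\in\R$ and let
\[
g_n(\nu)=\frac{e^{z_n}}{H_n(z_n)}\exp\big\{-\ell_n-\kappa_n\nu+k_n\nu^2-\xi\sqrt{k_n}\,\nu\big\}.
\]

Write $\nu=u+i\eta$. Let $v$ be real, and put $\rho=\rho_n(\log|t|)$. Combining Lemma \ref{lem:scale}, Lemma \ref{lem:select}(a),(b) and \eqref{eq:J}, we obtain, uniformly for $|\nu|\le1/4$ and $v\in\R$,
\begin{equation}\label{eq:crude}
\begin{aligned}
k_n^{-1}\log|g_ne^{\Psi}J|&\le(\varphi(u)-\varphi(0))\rho-\varphi'(0)u+u^2-\eta^2+o(1+\rho)\\
&\le\varphi'(0)\,u\,(\rho-1)+Cu^2(1+\rho)-\eta^2+o(1+\rho).
\end{aligned}
\end{equation}
The same estimate holds on every ray between the positive axis and the ray $\arg t=\im z_n$. Since $D_1$ is a polynomial and $M_n\ge0$, the quantity $k_n^{-1}\log|g_nD_1(e^\lambda)|$ obeys \eqref{eq:crude} with $\rho=0$.

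\smallskip
\emph{Step 3: localization.} Choose small positive constants $\eta_0$, $r$ and $\delta$, in this order. Let $\Gamma_u$ be the polygonal path with vertices
\[
-\delta-i\eta_0,\qquad u-i\eta_0,\qquad u+i\eta_0,\qquad-\delta+i\eta_0 .
\]
For large $n$, the identity \eqref{eq:id} holds for $\nu$ on the segment $\Gamma_{-\delta}$. By \eqref{eq:crude}, we may rotate the path of the $t$-integral to $\arg t=\im z_n$. Thus
\begin{equation}\label{eq:tested}
\int_{\Gamma_{-\delta}}g_n(\nu)D_1(e^\lambda)\dd\nu=\int_\R\int_{\Gamma_{-\delta}}g_ne^\Psi J\,t\dd\nu\dd v .
\end{equation}
The integrands are holomorphic in $\nu$. So we may replace $\Gamma_{-\delta}$ by $\Gamma_u$, with $u$ small and depending on $v$.

For $v\ge r$, keep $u=-\delta$. Here $\rho\ge e^{\gamma r}-o(1)$. For $v\le-r$, and for the left side of \eqref{eq:tested}, take $u=\delta$. Here $\rho\le e^{-\gamma r}+o(1)$. If $\delta$ is small compared with $r$, then in each case \eqref{eq:crude} is at most $-c(1+\rho)$ for some $c>0$. Since $k_n\rho\ge\Phi(|t|)$ in the $t$-integrals, all these contributions tend to zero.

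For $|v|\le r$, take $u=-bv/(2B)$. On the horizontal parts of $\Gamma_u$, the term $-\eta_0^2$ dominates \eqref{eq:crude}, provided that $r$ and $\delta$ are small compared with $\eta_0^2$. These contributions also tend to zero. We conclude that
\begin{equation}\label{eq:near}
\int_{-r}^r\int_{-\eta_0}^{\eta_0}g_ne^\Psi J\,t\dd\eta\dd v\longrightarrow0,\qquad\nu=-\frac{bv}{2B}+i\eta .
\end{equation}
On this set, $\re(b\nu v+B\nu^2)=-b^2v^2/(4B)-B\eta^2$. By \eqref{eq:phase}, if $\eta_0$ and $r$ are small, there is $c>0$ such that, for large $n$,
\begin{equation}\label{eq:gauss}
\re\Omega_n\le-ck_n(v^2+\eta^2).
\end{equation}

\smallskip
\emph{Step 4: the main term.} Put $z=z_n+v$. We claim that, uniformly on the set in \eqref{eq:near},
\begin{equation}\label{eq:amp}
t^2J\,e^{\Psi(\lambda_n,z)}=k_n\Big\{\gamma\vartheta(0)H_n(z)+O\big(|\nu|+|v|+o(1)\big)E_n(v)\Big\}.
\end{equation}
By \eqref{eq:scale} and \eqref{eq:rv}, uniformly for $0\le s\le1$,
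\[
t\Theta^s_t=k_n\big\{\gamma\vartheta(\nu)e^{\gamma v}+o(1)\big\},\qquad t^2(wV_1^s-\Theta^s_{tt})=O(k_n).
\]
Also $e^{sw\dot\Theta}\to1$. The remaining factors in $t^2J$ are
\begin{gather*}
\dot\Theta=\sum_{j\ge1}\frac{w^{j-1}}j\,h(z+\log j),\qquad
t\dot\Theta_t=\sum_{j\ge1}\frac{w^{j-1}}j\,h'(z+\log j),\\
t^2\dot V_1=\sum_{j\ge2}\frac{j-1}{j^2}\,w^{j-2}\,(h''-h')(z+\log j).
\end{gather*}
By Lemma \ref{lem:select}(c), the term $h'(z)$ gives the main term of \eqref{eq:amp} within the stated error, and the term $h(z)$ contributes $O(k_nE_n(v)/\sigma_n)$. It remains to consider $j\ge2$.

If $\lambda_\infty>0$, Lemma \ref{lem:select}(a) shows that these terms contribute at most $e^{M_n-ck_n}$ in total, for some $c>0$. By (b), this is $o(E_n(v))$.

If $\lambda_\infty=0$, then $w=O(|\nu|)+o(1)$. Lemma \ref{lem:select}(d) then bounds all the terms that involve $h$ and $h'$. For $h''$, choose $L_n\to\infty$ with $L_n\le k_n^{1/2}$ and $L_n(|a_n|/k_n+\varepsilon_n)\le1$. On the disc of radius $L_n/k_n$ about the real point $v$, we have $E_n=O(E_n(v))$. By (d) and Cauchy's estimate, $h''(z+\log j)=O(k_nE_n(v)/L_n)$. This proves \eqref{eq:amp}.

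\smallskip
\emph{Step 5: the limit.} Put
\[
G_n(X)=e^{-a_nX/\sqrt{k_n}}\,\frac{H_n(z_n+X/\sqrt{k_n})}{H_n(z_n)} .
\]
Then $G_n(0)=1$. By Lemma \ref{lem:select}(c), for $|X|\le\sqrt{k_n}/8$,
\[
|G_n(X)|\le\exp\{\varepsilon_n(\re X)^2+A(\im X)^2\}.
\]
By Montel's theorem, a subsequence converges locally uniformly to an entire function $G$. This function does not depend on $\xi$, satisfies $G(0)=1$, and is bounded on $\R$.

By \eqref{eq:amp}, the integrand in \eqref{eq:near} equals
\[
k_n\,e^{\Omega_n-\xi\sqrt{k_n}\nu-v}\Big\{\gamma\vartheta(0)\,G_n(\sqrt{k_n}\,v)+O\big(|\nu|+|v|+o(1)\big)e^{\varepsilon_nk_nv^2}\Big\}.
\]
Rescale $v$ and $\eta$ by $\sqrt{k_n}$. By \eqref{eq:gauss}, dominated convergence applies. After the Gaussian integral in $\eta$ is evaluated, \eqref{eq:near} becomes
\[
\int_\R G(X)\exp\Big\{-\frac{(bX-\xi)^2}{4B}\Big\}\dd X=0\qquad\text{for every }\xi\in\R .
\]
Thus the two-sided Laplace transform of $G(X)e^{-b^2X^2/(4B)}$ vanishes identically. Hence $G=0$, which contradicts $G(0)=1$.
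\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from Lemma \ref{lem:shift}. If $\tau=0$, or if \eqref{eq:two} holds, the same lemma gives $\ord f=-\infty$. Then $\tilde\Phi=\Phi$ by Lemma \ref{lem:zero}, and so $\tilde p=p$.

Finally, suppose that two vectors satisfy \eqref{eq:one} with the same $\tau$. By Lemma \ref{lem:first} and \eqref{eq:rv}, both are $\gamma$-regular, and the derivatives of their mean functions are asymptotic to $\Phi'$. The time shift between them is therefore zero, and they coincide by the case just proved.
\end{proof}

\section{Zipf-like laws, the generalized gamma process and the two-parameter Poisson--Dirichlet process}

We first record two situations in which the law of a single search cost is enough.

\begin{cor}\label{cor:single}
Let $p$ be $\gamma$-regular, $0<\gamma<1$, and let $\tilde p$ satisfy \eqref{eq:one}. Then $\tilde p=p$ in each of the following cases.
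\begin{itemize}
\item[(a)] $\tilde p_i-p_i=o(p_i^2)$ as $i\to\infty$.
\item[(b)] The number $1/\gamma$ is not an integer, and each of the two vectors has an asymptotic expansion of the form $i^{-1/\gamma}(c_0+c_1i^{-1}+c_2i^{-2}+\cdots)$ with $c_0>0$. The coefficients are not assumed to be the same.
\end{itemize}
\end{cor}

\begin{proof}
In case (a), the mean value theorem and \eqref{eq:rv} give
\[
f(t)=o\Big(t\sum_ip_i^2e^{-p_it/2}\Big)=o(\Phi'(t)),
\]
so $\tau=0$.

In case (b), the leading coefficients agree by Lemma \ref{lem:first}. Suppose that the expansions first differ at the index $j\ge1$. Then $\tilde p_i-p_i\sim C\,i^{-1/\gamma-j}$ with $C\ne0$, and the mean value theorem gives $\ord f=\gamma(1-j)$. By Lemma \ref{lem:shift}, this forces $j=1/\gamma$, which is excluded. So the expansions agree, and case (a) applies.
\end{proof}

For non-integer exponents, case (b) covers the Zipf--Mandelbrot laws $p_i\propto(i+a)^{-1/\gamma}$, with any finite number of weights changed arbitrarily.

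Now let $p$ be random, and let $\P_p$ denote the conditional law given $p$. The moments computed by \citet{KLL} are averages over $p$. A single long run of the heap, in contrast, reveals $\P_p$: given $p$, the successive costs form a stationary ergodic sequence.

Recall that the generalized gamma subordinator has L\'evy measure
\[
\Pi(\mathrm dy)=\Gamma(1-\gamma)^{-1}y^{-1-\gamma}e^{-uy}\dd y,\qquad0<\gamma<1,\quad u\ge0 .
\]

\begin{thm}\label{thm:random}
Let $0<\gamma<1$. Suppose that $p$ consists of the ranked normalized jumps on $[0,1]$ of a driftless subordinator whose L\'evy tail $\Pi([1/t,\infty))$ is regularly varying with index $\gamma$ as $t\to\infty$, such as the generalized gamma subordinator. Alternatively, suppose that $p$ has the Poisson--Dirichlet distribution with parameters $(\gamma,\theta)$, $\theta>-\gamma$. Then, almost surely, for every $k_0$, the numbers
\[
\P_p(S=k),\qquad\P_p(S=k,\,S'=0),\qquad k\ge k_0,
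\]
determine $p$ among all ranked probability vectors. The numbers $\P_p(S=k)$, $k\ge k_0$, are shared by at most one vector for each value of the time shift.
\end{thm}

\begin{proof}
By the strong law for Poisson processes, the number of jumps of size at least $1/t$ is almost surely asymptotic to $\Pi([1/t,\infty))$. Dividing the jumps by their sum preserves regular variation, so $p$ is almost surely $\gamma$-regular. For the generalized gamma subordinator,
\[
\Pi([1/t,\infty))\sim\frac{t^\gamma}{\gamma\,\Gamma(1-\gamma)}.
\]
For the Poisson--Dirichlet distribution, $i^{1/\gamma}p_i$ almost surely has a positive finite limit \citep{PY}. In each case, Theorem \ref{thm:main} applies to almost every realization.
\end{proof}

\noindent\textbf{Remark:} We have not shown that \eqref{eq:one} alone forces $\tau=0$, and we know of no example with $\tau\ne0$. Finite lists and the Dirichlet process are not covered, since the proof uses $\gamma>0$ both in Lemma \ref{lem:sparse} and in the localization in Lemma \ref{lem:zero}. The results concern uniqueness from exact data, and give no bound on the error of a reconstruction from estimated frequencies.

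\end{document}
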